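# Pricing Truncated Bids for Price-Match Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a single-seller combinatorial auction with finitely many XOR bids and no reserve prices. Day and Lubin (2025) proved that every core outcome becomes a Walrasian equilibrium once one valid cut with nonnegative real coefficients is priced as an artificial item. From this they deduced that price-match equilibria always exist. Their proof obtains the cut by contradiction, through linear programming duality. We give a direct proof by writing the cut down. Its coefficients are the classical truncated bids, its right-hand side is the seller's revenue, and its validity at each allocation follows from a single core constraint. We include a self-contained derivation of the existence of price-match equilibria. The cut can be scaled to integers when bids and payments are rational, and can always be replaced by finitely many integer cuts.

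*Key words:* combinatorial auction, core, Walrasian equilibrium, valid inequality

## 1. Introduction

In a Walrasian equilibrium (WE), no bidder wants to change her bundle at the posted item prices, and anything left unsold is free. A combinatorial auction (CA) need not have such prices. By Bikhchandani and Mamer (1997), they exist exactly when the linear relaxation of the winner determination problem (WDP) has an integral optimum.

Day and Lubin (2025) restore existence by selling valid inequalities of the WDP as *artificial items*, and call the result an *artificial Walrasian equilibrium* (AWE). Their setting, which we keep throughout, has one seller, no reserve prices, and finitely many XOR bids. Their main theorem (Theorem 1 there and here) states that every core outcome is an AWE, with one cut having nonnegative real coefficients. It is the basis for their existence result for *price-match equilibria* (PME), in which the seller could lose any one bidder and still collect the same revenue at the same prices.

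Their proof describes the unknown cut by a linear system with one validity constraint for each maximal feasible allocation. It supposes this system infeasible and passes to a dual program with three families of multipliers. A weighted sum of core constraints then shows that the dual cannot be unbounded.

We show that the system need not be set up at all. Given a core outcome, subtract each bidder's surplus from all of her bids, and replace any negative amount by zero. The statement

> *no feasible allocation collects more in truncated bids than the seller's revenue*

follows in one line from the definition of the core, and **this statement is the cut**. Pricing it at one, with all original items free, gives the required equilibrium. The proof uses no duality or separation theorem, and it depends on no earlier result.

We then derive the existence of PME. That second step follows Day and Lubin's idea of examining a tight coalition, shortened here to one chain of inequalities. The explicit cut also allows a PME to be computed with one WDP solve for the allocation and one more for each winner.

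## 2. Background and Related Literature

Truncated bids are classical. They are the truthful strategies of Bernheim and Whinston (1986), and they reappear as profit-target or truncation strategies in Ausubel and Milgrom (2002) and Day and Milgrom (2008). Day and Raghavan (2007) find violated core constraints by solving a WDP in which bids are reduced by the bidders' current surpluses. Hartline et al. (2018, Lemma 3.1) relate the most binding core constraint to the optimum under truncated bids, and the estimate in our proof of Theorem 1 appears in their argument. Neither the formula nor that estimate is new here.

The closest earlier equilibrium result is that of Bikhchandani and Ostroy (2002): with one seller, the core coincides with the outcomes supported by personalized bundle prices. Parkes (2006) surveys this theory, in which truncated values are a standard choice of supporting prices. Karaca and Kamgarpour (2018) extend the equivalence to electricity markets.

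Day and Lubin present their theorem as a counterpart of the Bikhchandani–Ostroy result and prove it separately. Theirs is the only proof of it that we know. Our contribution is the observation that the truncated bids, read as a single row of the WDP, already form the artificial item they seek.

The computation in §5 adapts the bidder-by-bidder price adjustment of Parkes and Ungar (2000). Hartline et al. (2018) likewise raise surpluses until core constraints bind.

## 3. Model Preliminaries

We follow the model of Day and Lubin. One seller, with no reserve prices, offers a supply vector $c$ of indivisible *natural* items to a finite set $\mathcal I$ of bidders with quasilinear utility. Each bid $k\in\{1,\dots,K\}$ has an owner $i(k)$, a nonzero integer bundle $0\le a^k\le c$, and a real amount $b_k\ge0$. Bids are taken as values.

Theorems 1 and 2 are proved in Appendix A, and all other results are proved where they are stated.

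### 3.1. Winner Determination

Let $A$ have columns $a^k$. Let $B_{ik}=1$ if $i=i(k)$, and $B_{ik}=0$ otherwise. The feasible allocations are

$$X=\{x\in\{0,1\}^K:\ Ax\le c,\ Bx\le\mathbf 1\}.$$

Thus each bidder has at most one accepted bid, and dropping accepted bids preserves feasibility. The WDP maximizes $bx$ over $X$. Fix an optimal solution $x^*$, with winners $\mathcal I^*$. Write $b_{i*}$ for the amount of bidder $i$'s winning bid, or $0$ if she loses. For $\mathcal C\subseteq\mathcal I$, let $w(\mathcal C)$ be the optimal value using only bids owned by members of $\mathcal C$.

A *valid cut* is an inequality $\phi x\le\phi_0$ satisfied by every $x\in X$. When $\phi\ge0$, it defines an artificial item with supply $\phi_0$, of which bid $k$ requires $\phi_k$ units. Adding such items leaves $X$ unchanged. As in Day and Lubin's Theorem 1, the coefficients may be real. Proposition 1 converts them to integers.

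### 3.2. Payments, Prices, and Equilibrium

Let $\rho$ be a vector of payments in which losers pay zero. Define revenue and surplus by

$$R=\sum_{i\in\mathcal I}\rho_i,\qquad s_i=b_{i*}-\rho_i,\qquad s(\mathcal C)=\sum_{i\in\mathcal C}s_i .$$

The outcome $(\rho,x^*)$ is in the *core* if $s\ge0$ and

$$w(\mathcal C)-s(\mathcal C)\le R\qquad\text{for all }\mathcal C\subseteq\mathcal I. \tag{1}$$

A core outcome minimizing $R$ is *minimum-revenue core-selecting* (MRC).

Let $(\hat A,\hat c)$ be $(A,c)$ with finitely many artificial items appended, possibly none. Item prices $p\ge0$ give bid prices $\pi=p\hat A$. Each winner pays the price of her winning bid, which determines $\rho$, $s$, and $R=\pi x^*$.

**Definition 1.** The pair $(x^*,p)$ is a WE if

$$s\ge0,\qquad b_k-\pi_k\le s_{i(k)}\ \text{ for all }k,\qquad p(\hat c-\hat Ax^*)=0. \tag{2}$$

When artificial items are permitted, it is called an AWE.

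The first two conditions express envy-freeness: a bidder gains nothing by leaving or by switching to another of her bids. Other bundles need no check. Under XOR bidding, a bundle is worth the bidder's best bid that it contains, or zero if there is none, and it costs at least as much as that bid. The last condition says that items in excess supply are free.

**Definition 2.** At a WE, a *price match* for bidder $i$ is an allocation $x\in X$ that accepts none of her bids, earns $\pi x=R$, and has $\pi_k\le b_k$ whenever $x_k=1$. The WE is a PME if every bidder has a price match.

## 4. Pricing Truncated Bids as an Artificial Item

### 4.1. Motivation and Examples

We start with Day and Lubin's first example, to which we add one small bid. Bids are indexed in the order listed, and winning bids are in bold.

**Example 1.** With one copy of each item: $b_1(AB)=b_2(AC)=b_3(BC)=10$; $\ \boldsymbol{b_4(ABC)=12}$; $\ b_4(A)=1$.

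No WE exists on the natural items, since the first three bids would force the price of $ABC$ up to $15$. The payment $\rho_4=10$ is in the core and gives $s_4=2$. Subtracting surpluses from the bids gives $(10,10,10,10,-1)$. A bid cannot require a negative quantity of an item, so we raise the last entry to zero. Bounding the total by the revenue gives

$$10x_1+10x_2+10x_3+10x_4\le10 .$$

This item at price $1$ is the clique cut $x_1+x_2+x_3+x_4\le1$ at price $10$.

**Example 2** (Day and Lubin's Example 5). With $17$ copies of $A$: $\boldsymbol{b_1(5A)=b_2(5A)=b_3(5A)=100}$; $\ b_4(3A)=25$; $\ b_5(8A)=90$.

At the MRC point, each winner pays $57.5$. The same recipe gives

$$57.5\,(x_1+x_2+x_3)+25x_4+90x_5\le172.5 .$$

Day and Lubin obtain these coefficients by solving a mixed-integer program. If one winner leaves, either remaining winner forms a price match together with bids 4 and 5.

### 4.2. A Cut for Any Core Point

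The recipe works at every core point, which gives Day and Lubin's main theorem in explicit form.

**Theorem 1.** *Let $(\rho,x^*)$ be any core outcome, and set*

$$\phi_k=\max\{b_k-s_{i(k)},\,0\}. \tag{3}$$

*Then $\phi x\le R$ is a valid cut. Pricing it at $1$ and all natural items at $0$ gives an AWE in which each bidder $i$ pays $\rho_i$.*

The formula also handles a detail that the dual argument passes over. The last step of that argument multiplies inequalities by $b_k-s_{i(k)}$, so bids for which this number is negative must first be discarded. The maximum in (3) takes care of those bids.

One may prefer artificial items that are indivisible, like the natural ones. This requires only a routine conversion.

**Proposition 1.** *The cut of Theorem 1 can be replaced by finitely many valid cuts with nonnegative integer coefficients, each tight at $x^*$, with prices that leave every bid price unchanged. If $b$ and $\rho$ are rational, one cut suffices.*

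*Proof.* In the rational case, multiply the cut by a common denominator $N$ and price it at $1/N$.

In general, take an integer $M\ge\max_k\phi_k$. Since $\phi x\le R=\phi x^*$ on $X$, the vector $\phi$ lies in the polytope

$$\{\alpha\in[0,M]^K:\ \alpha x\le\alpha x^*\text{ for all }x\in X\}.$$

This polytope is defined by integer data, so its vertices are rational. Write $\phi$ as a convex combination of vertices and clear the denominators of each vertex. This gives $\phi=\sum_j p_j\alpha^j$, with $p_j\ge0$ and each $\alpha^j$ a nonnegative integer vector. Price the valid cut $\alpha^jx\le\alpha^jx^*$ at $p_j$. ∎

The new items sell out and bid prices are unchanged. The replacement therefore preserves the equilibrium, the payments, and all price matches.

### 4.3. From the Core to PME

At a core outcome, let $\epsilon_i$ be the least slack in (1) among coalitions that exclude bidder $i$:

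$$\epsilon_i=\min_{\mathcal C\subseteq\mathcal I\setminus\{i\}}\ \bigl[R+s(\mathcal C)-w(\mathcal C)\bigr]\ \ge 0. \tag{4}$$

Lowering a winner $i$'s payment by $\epsilon\ge0$ raises $s_i$ by $\epsilon$ and lowers $R$ by $\epsilon$. The slack of each coalition containing $i$ is unchanged, and every other slack falls by $\epsilon$. Hence *a discount of at most $\epsilon_i$ to winner $i$ keeps the outcome in the core*.

The next result is Day and Lubin's Theorem 2, together with the standard fact that equilibrium outcomes lie in the core.

**Theorem 2.** *The outcome of any WE, with or without artificial items, is in the core. If bidder $i$ has no price match, then she is a winner and $\epsilon_i>0$, so her payment alone can be strictly lowered within the core.*

No payment can be lowered within the core at an MRC point, so we have:

**Corollary 1.** *Any WE with MRC payments is a PME.*

The core contains the pay-as-bid outcome, where $s=0$ and $R=w(\mathcal I)$. It is closed, and it is bounded because Theorem 1 and $s\ge0$ give $0\le\rho_i\le b_{i*}$. An MRC point therefore exists. Applying Theorem 1 and Corollary 1 to it yields:

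**Corollary 2.** *Every CA as in §3 has a PME. Each MRC outcome is supported as a PME by the single real cut of Theorem 1, and also by the integer cuts of Proposition 1.*

## 5. Computing PME Prices

If any PME will do, there is no need to minimize revenue.

**Proposition 2.** *Start from pay-as-bid. Visit each winner $i$ once, in any order, and lower her payment by the current value of $\epsilon_i$. The AWE that Theorem 1 assigns to the final payments is a PME. The computation takes $|\mathcal I^*|+1$ WDP solves, allowing modified bid amounts.*

*Proof.* Each step stays in the core and makes $\epsilon_i=0$. Slacks never increase, so $\epsilon_i$ remains zero afterward. By Theorem 2, every bidder has a price match at the end.

One solve finds $x^*$. Each discount takes one more, because with $\phi$ computed from the current payments,

$$\epsilon_i=R-\max\{\phi x:\ x\in X\text{ accepts no bid of }i\}.$$

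To verify this identity, use the two displays in Appendix A. By (5), each such $x$ has $\phi x\le w(\mathcal C)-s(\mathcal C)$ for some $\mathcal C$ excluding $i$. By (6) with $\pi=\phi$, each $\mathcal C$ excluding $i$ has $w(\mathcal C)-s(\mathcal C)\le\phi x$ for some such $x$. ∎

In Example 2, visiting the winners in the order $1,2,3$ gives discounts $75,10,10$ and payments $(25,90,90)$. The revenue is $205$, so this PME is not MRC.

## 6. Conclusions and Future Directions

The artificial item that supports a core outcome can be read off from the bids and payments. This reduces Day and Lubin's main theorem to a direct verification, and one further chain of inequalities leads to the existence of PME.

The construction places the whole payment on the artificial item, and its integer coefficients may be large. It does not address Day and Lubin's further goals of minimizing artificiality and finding small, interpretable cuts. Whether truncated bids can also simplify those optimization problems is a natural next question.

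## Appendix A. Proofs of Theorems

**Theorem 1.** *Let $(\rho,x^*)$ be any core outcome, and set $\phi_k=\max\{b_k-s_{i(k)},0\}$. Then $\phi x\le R$ is a valid cut. Pricing it at $1$ and all natural items at $0$ gives an AWE in which each bidder $i$ pays $\rho_i$.*

*Proof.* Given $x\in X$, keep the accepted bids with $\phi_k>0$, and let $\mathcal C$ be the set of their owners. These bids are jointly feasible, and there is one for each member of $\mathcal C$. By (1),

$$\phi x\ \le\ w(\mathcal C)-s(\mathcal C)\ \le\ R, \tag{5}$$

so the cut is valid.

Each winning bid has $\phi_k\ge b_k-s_{i(k)}=\rho_{i(k)}$. These inequalities sum to $\phi x^*\ge R$, so by (5) they are all equalities. Thus each winner pays $\rho_i$, and the only item with a positive price sells out. Finally, $s\ge0$ in the core, and $b_k-\phi_k\le s_{i(k)}$ by the definition of $\phi$. This verifies (2). ∎

**Theorem 2.** *The outcome of any WE, with or without artificial items, is in the core. If bidder $i$ has no price match, then she is a winner and $\epsilon_i>0$, so her payment alone can be strictly lowered within the core.*

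*Proof.* Given a coalition $\mathcal C$, let $x\in X$ attain $w(\mathcal C)$ using only its members' bids. Then

$$w(\mathcal C)-s(\mathcal C)\ \le\ \sum_k\bigl(b_k-s_{i(k)}\bigr)x_k\ \le\ \pi x\ \le\ p\hat c\ =\ R. \tag{6}$$

The four steps use, in order, $s\ge0$, envy-freeness, $\hat Ax\le\hat c$ with $p\ge0$, and the last condition of (2). Hence the outcome is in the core.

If $\mathcal C$ has zero slack, equality holds throughout (6). Then $\pi x=R$, and each accepted bid has $\pi_k=b_k-s_{i(k)}\le b_k$. So $x$ is a price match for every bidder outside $\mathcal C$.

A bidder $i$ with no price match therefore has $\epsilon_i>0$. She is a winner, since $x^*$ is a price match for every loser. As noted after (4), lowering her payment by any $\epsilon\in(0,\epsilon_i]$ keeps the outcome in the core. ∎
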